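# Common Antichains of Many Orthant Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many points of the grid $\{0,\dots,q-1\}^d$ can be pairwise incomparable under each of $m$ prescribed orthant orders? For $d\le m\le 2^d$ and large $q$, we show that the answer is $q^{\,d-\Theta(\sqrt{d\ln(2m/d)})}$, both for the worst directions and for random ones. Linear constructions lose $\Omega(d)$ in the exponent. We also prove that the rows of any $m\times d$ sign matrix $M$ allow at most $q^{\,d-\sqrt{md}/\|M\|}$ points. This extends Forster's sign-rank theorem from subspaces to arbitrary sets, and its loss in the exponent has the right order for every Hadamard matrix. Every rational number at least one occurs as an exact exponent.

**Keywords:** antichain directions, Sperner theory, sign rank, positive definite kernels, log-concave densities

## 1 Question and results

For a direction $\sigma\in\Sigma_d=\{-1,1\}^d$, write $x\preceq_\sigma y$ if $\sigma_i(y_i-x_i)\ge0$ for all $i$. Pan (2026) studies the set $\mathrm{Ant}(A)$ of directions under which $A$ is an antichain, and finds the sample size at which it becomes empty for random $A$. We prescribe the surviving directions and ask how large $A$ can be. For $G_q=\{0,\dots,q-1\}^d$ and nonempty $S\subseteq\Sigma_d$, put

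$$W_q(S)=\max\{|A|:A\subseteq G_q,\ S\subseteq\mathrm{Ant}(A)\},\qquad \kappa(S)=d-\lim_{q\to\infty}\log_qW_q(S).$$

The limit exists by Lemma 2.1. Fixing $\langle\sigma,x\rangle$ for each $\sigma\in S$ shows that a direction costs at most one dimension. Many directions together cost far less.

**Theorem 1.1 (The cost of $m$ directions)** *There are absolute constants $c,C>0$ such that the following holds for $d\ge2$.*

(a) *Let $d\le m\le2^d$. Every $S$ with $|S|\le m$ satisfies*
$$\kappa(S)\le C\sqrt{d\ln(2m/d)}.$$
*If $S$ consists of $m$ independent uniform directions, then with probability at least $1-3e^{-d}$,*
$$\kappa(S)\ge c\sqrt{d\ln(2m/d)}.$$

(b) *For $1\le m\le d$, the same statements hold with upper bound $C\sqrt{\min\{d,\,m\ln 2d\}}$ and lower bound $c\sqrt m$.*

**Theorem 1.2 (Spectral Sperner bound)** *Let $S$ be the set of rows of $M\in\{-1,1\}^{m\times d}$, and let $\|M\|$ be the spectral norm. For every $q\ge2$,*
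$$W_q(S)\le q^{\,d-\sqrt{md}/\|M\|}.$$

In particular, the rows of any Hadamard matrix of order $d$ have $\sqrt d\le\kappa(S)\le C\sqrt d$.

**Earlier work.** For one direction, $W_q(S)$ is the size of a middle layer (Sperner, 1928; de Bruijn et al., 1951). Szabó and Tardos (2001) seek a large antichain inside a given point set, with one direction chosen freely. We have not found the simultaneous problem in the literature.

The closest results concern the VC dimension and the sign rank of $S$, the latter being the least rank of a real matrix with sign pattern $M$. See Alon et al. (2017) for their comparison, and Frick et al. (2026) for a topological relaxation of sign rank. Proposition 2.2 places $\kappa(S)$ between these two parameters. For $m\ge d$ random directions, the VC dimension is at most $\log_2m$, whereas the sign rank is $\Omega(d)$ with high probability (Alon et al., 1985). Theorem 1.1 determines the order of $\kappa$ within this gap. Forster (2002) proved that sign rank is at least $\sqrt{md}/\|M\|$. Theorem 1.2 implies his inequality with the same constant, and its proof uses no isotropic position.

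**Sources of the methods.** Section 4 applies the positive definite method of Delsarte (1973) to a kernel built from fractional powers. Section 5 uses first-arrival correlated sampling, as in Kleinberg and Tardos (2002). Section 6 removes the logarithm lost in a union bound, reaching the scale of Spencer's (1985) discrepancy theorem. Ghazi et al. (2021) and Dagan and Kur (2022) removed an analogous loss in approximate differential privacy, the former by repeatedly correcting large errors. Here we must correct both the noise and the gradient of its log-density.

## 2 Setting and notation

We call $A$ a *common antichain* if $S\subseteq\mathrm{Ant}(A)$. Tied coordinates are allowed. Unless stated otherwise, $M$ is an $m\times d$ sign matrix with row set $S$, possibly with repeated rows.

**Learning reading.** Regard $A$ as a table of distinct records whose features have $q$ levels. Then $W_q(S)$ is the size of the largest table on which every candidate in $S$ labels all pairs incomparable.

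**Lemma 2.1 (Existence of the exponent)** *The limit defining $\kappa(S)$ exists, and $W_q(S)\le q^{d-\kappa(S)}$ for every $q\ge2$.*

**Proof** Let $A\subseteq G_q$ and $A'\subseteq G_r$ be common antichains. Suppose $qa'+a\preceq_\sigma qb'+b$, where $\sigma\in S$, $a,b\in A$ and $a',b'\in A'$. Dividing by $q$ and rounding down gives $a'\preceq_\sigma b'$. Hence $a'=b'$, and then $a=b$. Thus $W_{qr}\ge W_qW_r$. Since $W_r$ is nondecreasing, $\liminf_r\log_rW_r\ge\log_qW_q$ for every $q$. The limit therefore exists and equals the supremum. ∎

**Proposition 2.2 (Elementary bounds)** *$\mathrm{VC}(S)\le\kappa(S)\le\operatorname{signrank}(M)$.*

**Proof** If $S$ shatters a coordinate set $T$, two points agreeing outside $T$ are comparable under some member of $S$. Hence $W_q(S)\le q^{d-|T|}$.

If the sign rank is $r$, some $r\times d$ matrix $U$ has a vector of each sign pattern $\sigma\in S$ in its row space. This is an open condition, so we may take $U$ integral. Each fibre of $x\mapsto Ux$ is a common antichain, and $G_q$ meets $O_U(q^r)$ fibres. ∎

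By Stiemke's alternative, a subspace is a $\preceq_\sigma$-antichain iff its orthogonal complement contains a vector of sign $\sigma$. Sign rank is therefore exactly the least codimension of a subspace that is a common antichain.

## 3 Tools

We use Hoeffding's inequality and the following published results.

**Marginals** (Prékopa, 1973). If $f(\omega,t)$ is log-concave, so is $t\mapsto\int f(\omega,t)\,d\omega$.

**Gaussian slabs** (Šidák, 1967). A centred Gaussian vector $Y$ satisfies $\mathbb P(\|Y\|_\infty\le1)\ge\prod_j\mathbb P(|Y_j|\le1)$.

**Random matrices** (Vershynin, 2018, Theorem 4.4.5). There is an absolute constant $C_0$ such that a uniform $m\times d$ sign matrix has norm at most $C_0\sqrt{\max\{m,d\}}$ with probability at least $1-2e^{-d}$.

**Global inversion** (Hadamard, 1906). A $C^1$ map $\mathbb R^d\to\mathbb R^d$ whose Jacobian is everywhere invertible, with uniformly bounded inverse, is a diffeomorphism.

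**Lemma 3.1 (Brascamp and Lieb, 1976, Theorem 4.1)** *Let $\xi$ have density proportional to $e^{-V}$, where $V$ is $C^2$ with positive definite Hessian. Let $f$ be $C^1$ with $\mathbb Ef(\xi)^2<\infty$. If*
$$\langle\nabla f(x),v\rangle^2\le h(x)\,\langle\nabla^2V(x)v,v\rangle\quad\text{for all }x,v,$$
*then $\operatorname{Var}f(\xi)\le\mathbb Eh(\xi)$.*

## 4 A Fourier bound for common antichains

**Theorem 4.1 (Cosine criterion)** *Let $\sigma$ be a random element of $S$, with any law, and let $0<\varepsilon\le1$. If*
$$\mathbb E\cos\langle\sigma,u\rangle\ge0\quad\text{whenever }\|u\|_\infty\le\varepsilon\pi/2,$$
*then $\kappa(S)\ge\varepsilon d$.*

**Proof** Put $r=1-1/q$ and expand $(1-r\zeta)^{-\varepsilon}=\sum_{n\ge0}b_n\zeta^n$. Set $b_n=0$ for $n<0$. Then $b_0=1$, $b_n\ge0$ and $\sum b_n=q^\varepsilon$. The probability distribution $(q^{-\varepsilon}b_n)$ has mean $\varepsilon r/(1-r)\le q$. Markov's inequality gives $\sum_{n\le2q}b_n\ge q^\varepsilon/2$.

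For $z\in\mathbb Z^d$ define
$$F(z)=\tfrac12\,\mathbb E\Big[\prod_ib_{\sigma_iz_i}+\prod_ib_{-\sigma_iz_i}\Big].$$
Then $F\ge0$, $F(0)=1$ and $\sum_zF(z)=q^{\varepsilon d}$. Moreover $F(x-y)=0$ for distinct points $x,y$ of a common antichain.

For $\theta\in\mathbb R^d$ put $\phi_i=\arg(1-re^{\mathrm i\theta_i})\in(-\pi/2,\pi/2)$. Reversing $\theta_i$ preserves the modulus of $1-re^{\mathrm i\theta_i}$ and reverses its argument. Consequently
$$\sum_zF(z)e^{\mathrm i\langle z,\theta\rangle}=\prod_i|1-re^{\mathrm i\theta_i}|^{-\varepsilon}\cdot\mathbb E\cos\langle\sigma,\varepsilon\phi\rangle\ge0.$$
Thus the form $[f,g]=\sum_{x,y}f(x)F(x-y)g(y)$ is positive semidefinite on finitely supported functions.

Let $A\subseteq G_q$ be a common antichain and let $J=\{-2q,\dots,3q-1\}^d$. We have
$$[\mathbf 1_A,\mathbf 1_A]=|A|,\qquad[\mathbf 1_J,\mathbf 1_J]\le(5q)^dq^{\varepsilon d},\qquad[\mathbf 1_A,\mathbf 1_J]\ge|A|(q^\varepsilon/2)^d.$$
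Cauchy–Schwarz gives $|A|\le20^dq^{d-\varepsilon d}$. Let $q\to\infty$. ∎

**Proof of Theorem 1.2** For every real $t$,
$$\cos t\ge\pi/4-t^2/\pi.$$
Indeed, the difference is even and vanishes at $\pi/2$. Its derivative $2t/\pi-\sin t$ is nonpositive on $[0,\pi/2]$ and nonnegative afterwards.

Let $\sigma$ be a uniform row of $M$ and take $\varepsilon=\sqrt{m/d}\,/\|M\|\le1$. For $\|u\|_\infty\le\varepsilon\pi/2$ we have $\mathbb E\langle\sigma,u\rangle^2=\|Mu\|_2^2/m\le\pi^2/4$. Apply Theorem 4.1 and Lemma 2.1. ∎

**Proof of the lower bounds in Theorem 1.1** Let $M$ be a uniform sign matrix, and let $\mathcal E$ be the event $\|M\|\le C_0\sqrt{\max\{m,d\}}$. On $\mathcal E$, Theorem 1.2 gives $\kappa(S)\ge\sqrt{\min\{m,d\}}/C_0$. This settles (b), and also (a) when $\ell=\ln(2m/d)$ is below any fixed constant.

For larger $\ell$, put $\eta=\sqrt{\ell/(4d)}\le1$ and $g(u)=m^{-1}\sum_j\cos(Mu)_j$. Since $\cos t\ge e^{-t^2}$ on $[-1,1]$,
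$$\mathbb Eg(u)=\prod_i\cos u_i\ge e^{-\ell/4}\qquad(u\in[-\eta,\eta]^d).$$
This cube lies in a Euclidean ball of radius $\sqrt\ell/2$. It therefore contains a Euclidean net of mesh $e^{-\ell/4}/(2C_0)$ with at most $(1+2C_0\sqrt\ell\,e^{\ell/4})^d$ points. At each net point, Hoeffding's inequality gives
$$\mathbb P\big(g(u)<\tfrac12e^{-\ell/4}\big)\le\exp(-me^{-\ell/2}/8)=\exp(-de^{\ell/2}/16).$$
Once $\ell$ exceeds an absolute constant, these probabilities sum to at most $e^{-d}$. On $\mathcal E$, the function $g$ is $C_0$-Lipschitz. Hence $g\ge0$ on the whole cube with probability at least $1-3e^{-d}$. Theorem 4.1 with $\varepsilon=2\eta/\pi$ then gives $\kappa(S)\ge\sqrt{d\ell}/\pi$. ∎

## 5 Antichains from noise distributions

Call a probability density $\rho$ *admissible* if it is log-concave and $C^1$, and $\nabla\rho$ decays at least exponentially.

**Theorem 5.1 (From noise to antichains)** *Let $M=BD$, where $D$ is a real $n\times d$ matrix. Let $\xi$ have an admissible density $\rho$ on $\mathbb R^n$, and suppose $R,L>0$ satisfy*
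$$\mathbb P(\|B\xi\|_\infty\le R)\ge\tfrac12,\qquad\int\|D^{\mathsf T}\nabla\rho\|_\infty\le L.$$
*Then $W_q(S)\ge q^d(2dq)^{-(1+9RL)}$ for all $q\ge2$. In particular $\kappa(S)\le1+9RL$.*

**Proof** For $t\ge0$ put $\rho_t(\omega)=\max_{\|z\|_1\le t}\rho(\omega+Dz)$. Taking convex combinations of maximisers shows that this is jointly log-concave in $(\omega,t)$. By Prékopa's theorem, $\ln\int\rho_t$ is concave. It vanishes at zero, where dominated convergence shows that its right derivative is $\int\|D^{\mathsf T}\nabla\rho\|_\infty$. Hence
$$\int\rho_t\le e^{Lt}.\tag{1}$$

Fix a scale $k\ge1$ and put $\lambda=3R/k$. For $x\in G_q$ define subsets of $\mathbb R^{n+1}$ by
$$H_x=\{(\omega,h):0<h<\rho(\omega-\lambda Dx)\},$$
$$H_x^*=\{(\omega,h)\in H_x:\|B\omega-\lambda Mx\|_\infty\le R\},\qquad N_x=\bigcup_{y\in G_q:\ \|y-x\|_1<2k}H_y.$$
Then $H_x^*$ has volume at least $1/2$. By (1), $N_x$ has volume at most $e^{6RL}$.

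Draw an infinite sequence of independent uniform points from $\bigcup_xH_x$. Retain $x$ if the first point falling in $N_x$ lies in $H_x^*$. This has probability at least $\frac12e^{-6RL}$.

Suppose $x,y$ are retained and $\|x-y\|_1<2k$. The first point in $N_x$ lies in $H_x\subseteq N_y$, and symmetrically, so the two first points coincide. This point belongs to $H_x^*\cap H_y^*$, whence
$$\|M(x-y)\|_\infty\le2R/\lambda<k.$$
A pair comparable under a member of $S$ has $\|M(x-y)\|_\infty=\|x-y\|_1$. Thus no such pair at $\ell_1$-distance in $[k,2k)$ is retained.

Run this experiment independently for each $k\in\{1,2,4,\dots\}$ with $k\le dq$. The points retained at all scales form a common antichain. Its expected size is at least $q^d(2e^{6RL})^{-\log_2(2dq)}$, and $6/\ln2<9$. ∎

**Corollary 5.2 (Few directions)** *$\kappa(S)\le1+9\pi\sqrt{2m\ln2d}$.*

**Proof** Take $B=I$, $D=M$, $R=1$ and the density $\prod_j\cos^2(\pi\omega_j/2)$ on $[-1,1]^m$, familiar from the spherical cubes of Kindler et al. (2008). The coordinates of $\zeta=\nabla\ln\rho(\xi)$ are independent and symmetric, with second moment $\pi^2$. Conditioning on their absolute values and using the subgaussian maximal inequality gives
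$$\mathbb E\|M^{\mathsf T}\zeta\|_\infty\le\sqrt{2\ln2d}\;\mathbb E\|\zeta\|_2\le\pi\sqrt{2m\ln2d}.\qquad∎$$

## 6 Noise without the union-bound loss

For $m\ge d$ we use $B=M$ and $D=I$. Independent noise and a union bound would give $RL=O(\sqrt{d\ln 2m})$. The next theorem gives the sharp order.

**Theorem 6.1 (Noise at the discrepancy scale)** *Let $m\ge d$, $M\in[-1,1]^{m\times d}$ and $\ell=\ln(2m/d)$. There is a random vector $\xi\in\mathbb R^d$ with an admissible density $\rho$ such that*
$$\mathbb P\big(\|M\xi\|_\infty\le420\sqrt{d\ell}\big)\ge\tfrac12,\qquad\int\|\nabla\rho\|_\infty\le8.$$

Throughout this section put
$$\beta=(3600\,d\ell)^{-1},\qquad K=\sqrt\beta\,M,\qquad\delta=e^{-180\ell}.$$
Then $K_{ji}^2\le\beta$, $\ \beta d\le\beta m\le e^\ell$ and $\ell\ge\ln2$.

### 6.1 The starting density

Let $V_0(x)=\sum_i\ln(\pi\cosh x_i)$. Then $e^{-V_0}$ is an admissible density, $\|\nabla V_0\|_\infty<1$, and $\nabla^2V_0$ is positive definite and bounded.

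Each coordinate has characteristic function
$$1/\cosh(\pi t/2)=\prod_{k\ge1}\big(1+t^2/(2k-1)^2\big)^{-1}.$$
It is therefore a centred Gaussian with random variance $\sum_k2E_k/(2k-1)^2$, where the $E_k$ are independent standard exponentials. This variance has mean $\pi^2/4$. By Markov's inequality, the $d$ variances sum to at most $10d$ with probability at least $3/4$. Given such variances, each $(Kx)_j$ exceeds one in absolute value with probability at most $e^{-1/(20d\beta)}=\delta$. Šidák's inequality yields
$$\pi_0:=\int_{\|Kx\|_\infty\le1}e^{-V_0}\ge\tfrac34(1-\delta)^m.$$

If $m\delta\le1/3$, then $\pi_0\ge1/2$ and $e^{-V_0}$ proves the theorem. From now on assume $m\delta>1/3$, so that
$$-\ln\pi_0\le\ln\tfrac43+2m\delta\le3m\delta.\tag{2}$$

### 6.2 Alternating corrections

**Penalties.** Let $\chi(u)=\sin^2(\pi u/2)$ on $[0,1]$, extended by zero to the left and one to the right. For $n\ge0$ put
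$$\tau=512,\qquad\gamma_n=2^{-n},\qquad a_n=7-6\gamma_n,\qquad T_n=\tau\gamma_n^{-2},\qquad\chi_n(t)=\chi\big((|t|-a_n)/\gamma_n\big).$$
Thus $a_0=1$ and $a_{n+1}=a_n+3\gamma_n$. Let $\psi_n$ be the even convex $C^3$ function with $\psi_n(0)=0$ and $\psi_n''=T_n\chi_n^2$. It vanishes on $[-a_n,a_n]$. Since $(\chi')^2\le\pi^2\chi$,
$$\psi_n''\le T_n\chi_n,\qquad(\psi_n''')^2\le4\pi^2T_n\gamma_n^{-2}\chi_n\psi_n'',\qquad|\psi_n'(t)|\ge T_n(|t|-a_n-\gamma_n)_+.\tag{3}$$

We also have $\psi_0\ge\chi_0^4$. To see this, let $t>0$ and $h=\chi_0(t)$. Since $\chi'\le2$, we have $\chi_0\ge h/2$ on $[t-h/4,t]$. Integrating twice gives $\psi_0(t)\ge\tau h^4/128$.

**The iteration.** Put $p_n=e^\ell(3\delta)^{1/4}256^{-n}$, and let $N$ be least with $p_N\le\beta/2$. Since $p_0\ge3\beta m\delta>\beta$, we have $N\ge1$. Starting from $x^0\in\mathbb R^d$ and $s^0=\nabla V_0(x^0)$, define
$$y^n=Kx^n,\qquad s^{n+1}=s^n+K^{\mathsf T}\psi_n'(y^n),\qquad x^{n+1}=x^n+\psi_{n+1}'(s^{n+1}),\tag{4}$$
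where scalar functions act coordinatewise. We call $y^n$ for $0\le n<N$, and $s^n$ for $1\le n\le N$, the *penalised vectors of level $n$*.

**Lemma 6.2 (The corrected potential)** *The map $x^0\mapsto x^N$ is a diffeomorphism, and all vectors in (4) are odd Lipschitz $C^1$ functions of $x=x^N$. There is an even $C^2$ function $V$ with bounded positive definite Hessian and $\nabla V(x)=s^N$ such that:*

(a) *For every penalised vector $w$ of level $n$ and every $v\in\mathbb R^d$,*
$$\sum_i\psi_n''(w_i)(\partial_vw_i)^2\le\langle\nabla^2V(x)v,v\rangle.$$

(b) *$V(x)\ge V_0(x)+\sum_j\psi_0(y_j^0)$ everywhere, and $V(x)=V_0(x)$ if $\|Kx\|_\infty\le1$.*

**Proof** Suppose inductively that $s^n=\nabla V_n(x^n)$, where $V_n$ is even with bounded positive definite Hessian. Put $U(x^n)=V_n(x^n)+\sum_j\psi_n(y_j^n)$. Then $s^{n+1}=\nabla U(x^n)$, and $H=\nabla^2U$ is bounded and positive definite.

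The Jacobian of $x^n\mapsto x^{n+1}$ is $I+\Lambda H$, where $\Lambda=\operatorname{diag}\psi_{n+1}''(s^{n+1})$. We have
$$0\prec(H^{-1}+\Lambda)^{-1}\preceq H,\qquad(I+\Lambda H)^{-1}=I-\Lambda(H^{-1}+\Lambda)^{-1}.$$
The Jacobian and its inverse are therefore bounded. By global inversion, the map is a bi-Lipschitz diffeomorphism, and it is odd. Writing $s=s^{n+1}$, define
$$V_{n+1}(x^{n+1})=U(x^n)+\sum_i\big(s_i\psi_{n+1}'(s_i)-\psi_{n+1}(s_i)\big).\tag{5}$$
The differential of the right side is $\langle s,\mathrm dx^n+\Lambda\,\mathrm ds\rangle=\langle s,\mathrm dx^{n+1}\rangle$. Hence $\nabla V_{n+1}=s^{n+1}$ and $\nabla^2V_{n+1}=(H^{-1}+\Lambda)^{-1}$. This completes the induction. Set $V=V_N$.

For (a), let a dot denote $\partial_v$. Equation (4) gives
$$\langle\dot s^{n+1},\dot x^{n+1}\rangle=\langle\dot s^n,\dot x^n\rangle+\sum_j\psi_n''(y_j^n)(\dot y_j^n)^2+\sum_i\psi_{n+1}''(s_i^{n+1})(\dot s_i^{n+1})^2.$$
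Sum over $n<N$. The initial term $\langle\dot s^0,\dot x^0\rangle$ and all increments are nonnegative, and the final term is $\langle\nabla^2V(x)v,v\rangle$.

For (b), convexity and $\psi_n(\pm1)=0$ give $t\psi_n'(t)-\psi_n(t)\ge|\psi_n'(t)|$. The sum in (5) is thus at least $\|x^{n+1}-x^n\|_1$. Therefore
$$V(x^N)\ge V_0(x^0)+\|x^N-x^0\|_1+\sum_j\psi_0(y_j^0),$$
and $V_0$ is $1$-Lipschitz for $\|\cdot\|_1$. If $\|Kx^0\|_\infty\le1$, every correction vanishes, so $x^N=x^0$ and $V(x^N)=V_0(x^0)$. ∎

### 6.3 Tail estimates

Let $\rho$ be proportional to $e^{-V}$. It is admissible because $V\ge V_0$ and $\nabla V$ is Lipschitz. All probabilities below refer to this one law for $x^N$. Under it, integrable odd functions have mean zero, and functions of polynomial growth are square integrable.

**Lemma 6.3 (One correction)** *Let $w$ be a penalised vector of level $n$, and put $\mu=\beta\sum_i\mathbb E\chi_n(w_i)$.*

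(a) *For each $i$,*
$$\mathbb E\psi_n'(w_i)^2\le T_n\mathbb E\chi_n(w_i),\qquad\mathbb P(|w_i|>a_n+2\gamma_n)\le\mathbb E\chi_n(w_i)/\tau.$$

(b) *If $F=\sum_ib_i\psi_n'(w_i)$ with constants $b_i^2\le\beta$, then*
$$\mathbb P(|F|>\gamma_n)\le16\tau^2\,256^n\mu(\mu+\beta).$$

**Proof** By Lemma 6.2(a), Lemma 3.1 applies to the odd function $\psi_n'(w_i)$ with $h=\psi_n''(w_i)$. This gives the first inequality in (a). The second follows from (3) and Markov's inequality.

For (b), put $\Delta=\beta\sum_i\psi_n''(w_i)$. Cauchy–Schwarz and Lemma 6.2(a) give $(\partial_vF)^2\le\Delta\langle\nabla^2Vv,v\rangle$. Applying Lemma 3.1 to the odd function $F|F|$ yields $\mathbb EF^4\le4\mathbb E(F^2\Delta)$. Hence $\mathbb EF^4\le16\,\mathbb E\Delta^2$.

By (3), $\mathbb E\Delta\le T_n\mu$. The middle inequality in (3) and Cauchy–Schwarz show that Lemma 3.1 applies to $\Delta$ with $h=4\pi^2\beta^2T_n\gamma_n^{-2}\sum_i\chi_n(w_i)$. Thus
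$$\mathbb E\Delta^2\le T_n^2\mu^2+4\pi^2T_n\gamma_n^{-2}\beta\mu\le\tau^2\gamma_n^{-4}\mu(\mu+\beta).$$
Finish with Markov's inequality for $F^4$, using $\gamma_n^{-8}=256^n$. ∎

**Proof of Theorem 6.1** Put
$$P_n=\beta\sum_j\mathbb E\chi_n(y_j^n),\qquad Q_n=\beta\sum_i\mathbb E\chi_n(s_i^n).$$
We prove $P_n,Q_n\le p_n$ for $0\le n\le N$.

Since $\|s^0\|_\infty<1$, we have $Q_0=0$. Lemma 6.2(b) gives $\int e^{-V}\ge\pi_0$, and then $\mathbb E\exp\sum_j\psi_0(y_j^0)\le1/\pi_0$. By Jensen's inequality, (2) and $\psi_0\ge\chi_0^4$,
$$\sum_j\mathbb E\chi_0(y_j^0)^4\le3m\delta.$$
Hölder's inequality gives $P_0\le\beta m(3\delta)^{1/4}\le p_0$.

Assume the claim for some $n<N$, and note that $\beta<2p_n$. If $\chi_{n+1}(s_i^{n+1})>0$, then $|s_i^n|>a_n+2\gamma_n$ or $|(K^{\mathsf T}\psi_n'(y^n))_i|>\gamma_n$. The first event is empty for $n=0$. Lemma 6.3 gives
$$Q_{n+1}\le Q_n/\tau+16\tau^2\beta d\,256^nP_n(P_n+\beta)\le p_n\big(\tau^{-1}+48\tau^2e^\ell p_0\big).$$
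Since $e^\ell p_0\le2e^{-43\ell}\le2^{-42}$, the bracket is at most $1/256$. Hence $Q_{n+1}\le p_{n+1}$.

Next, $y^{n+1}=y^n+K\psi_{n+1}'(s^{n+1})$ and $\gamma_{n+1}<\gamma_n$. The same argument gives
$$P_{n+1}\le P_n/\tau+16\tau^2\beta m\,256^{n+1}Q_{n+1}(Q_{n+1}+\beta)\le p_n\big(\tau^{-1}+48\tau^2e^\ell p_0\big)\le p_{n+1}.$$

We conclude that $P_N,Q_N\le\beta/2$. As $\chi_N=1$ outside $[-7,7]$, the first bound gives $\mathbb P(\|Kx^N\|_\infty>7)\le1/2$, and $7/\sqrt\beta=420\sqrt{d\ell}$. The second bound, Lemma 6.3(a) and (3) give
$$\sum_i\mathbb E(|s_i^N|-7)_+^2\le1/(2T_N)\le1.$$
Therefore $\int\|\nabla\rho\|_\infty=\mathbb E\|s^N\|_\infty\le8$. ∎

**Proof of the upper bounds in Theorem 1.1** Repeat rows if necessary so that $M$ has $\max\{m,d\}$ rows. Apply Theorem 5.1 with $B=M$, $D=I$ and the density of Theorem 6.1. This proves (a) and the bound $C\sqrt d$ in (b). Corollary 5.2, applied to the original matrix, gives the other bound in (b). ∎

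**Remark 6.4 (Number of levels)** *If $q\ge d\ge2$, then $2dq\le q^3$. By Lemma 2.1 and Theorem 5.1, Theorem 1.1 therefore holds for every $q\ge d$ with $d-\log_qW_q(S)$ in place of $\kappa(S)$, after tripling $C$.*

## 7 Fractional exponents

Unlike VC dimension and sign rank, $\kappa$ need not be an integer. We use Theorem 1.4 of Wagner (2017): if $s\le r$ and the edges of $K_n$ are coloured with $r$ colours without a rainbow triangle, then some $s$ colours span a graph of chromatic number at least $n^{s/r}$. The construction below adapts the lexicographic example in that paper.

**Proposition 7.1 (Every rational exponent)** *For integers $r\ge s\ge3$ there are $d$ and $S\subseteq\Sigma_d$ with $W_{k^s}(S)=k^r$ for all $k\ge2$. Thus every rational number at least one is a value of $d-\kappa(S)$.*

**Proof** Index coordinates by pairs $(J,e)$, where $J$ is an $s$-subset of $\{1,\dots,r\}$ and $e\in\{-1,1\}^J$. For $1\le a\le r$ let $C_a^\pm$ be the subcube of directions with $\sigma_{(J,e)}=\pm e_a$ whenever $a\in J$. Any two of these $2r$ subcubes are at Hamming distance at least two. Let $S$ be the complement of their union.

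For $x\ne y$, the directions with $x\preceq_\sigma y$ form a subcube, which is connected. It avoids $S$ iff it lies in one $C_a^\pm$. Equivalently, $(y-x)_{(J,e)}$ is nonzero with sign $\pm e_a$ whenever $a\in J$, the choice of $\pm$ being the same throughout.

Colour each pair of a common antichain $A\subseteq G_q$ by this index $a$. In a rainbow triangle, the three cyclic differences would all be positive in some coordinate, because $s\ge3$. This is impossible. For each $J$, any coordinate $(J,e)$ properly $q$-colours the graph formed by the colours in $J$. Wagner's theorem gives $|A|\le q^{r/s}$.

Conversely, assign to each $u\in\{0,\dots,k-1\}^r$ a point of $G_{k^s}$. Its coordinate $(J,e)$ has one base-$k$ digit for each $a\in J$, with smaller $a$ more significant. That digit is $u_a$ if $e_a=1$ and $k-1-u_a$ otherwise. Two such points satisfy the sign condition above, with $a$ the first index at which their labels differ. ∎

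## 8 Remaining questions

For $m$ much smaller than $d$, our bounds on the worst-case value of $\kappa$ differ by a factor of at most $O(\sqrt{\ln 2d})$. We do not know whether $\kappa(S)=O(\sqrt{|S|})$ holds in all dimensions. The estimates also leave open the order of $d-\log_2W_2(S)$ on the Boolean cube.

Random square matrices separate $\kappa$ exponentially from VC dimension and quadratically from sign rank. We do not know whether $\kappa$ is bounded by a function of VC dimension, whether sign rank is bounded by a function of $\kappa$, or whether $\kappa$ can be irrational.

## References

N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS*, 1985.

N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus Vapnik–Chervonenkis dimension. *Sbornik: Mathematics*, 208(12):1724–1757, 2017.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

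N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde*, 23:191–193, 1951.

Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022. arXiv:2012.03817.

P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Research Reports Supplements*, 10, 1973.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.

F. Frick, K. Hosseini, and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

B. Ghazi, R. Kumar, and P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. In *COLT*, 2021. arXiv:2012.09116.

J. Hadamard. Sur les transformations ponctuelles. *Bulletin de la Société Mathématique de France*, 34:71–84, 1906.

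G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *FOCS*, 2008.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49:616–639, 2002.

W. Pan. Supplementary material for Learning Orthant Comparability. Preprint 1id1:core:20261120-0001, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289:679–706, 1985.

E. Sperner. Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift*, 27:544–548, 1928.

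T. Szabó and G. Tardos. A multidimensional generalization of the Erdős–Szekeres lemma on monotone subsequences. *Combinatorics, Probability and Computing*, 10:557–565, 2001.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Z. Wagner. Large subgraphs in rainbow-triangle free colorings. *Journal of Graph Theory*, 86:141–148, 2017. arXiv:1612.00471.
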